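# The Computational Cost of Differentially Private Sparse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-differentially private estimation of a high dimensional Gaussian covariance matrix that differs from the identity in $k$ unknown entries. At constant Frobenius error and constant $\epsilon$, about $k$ samples suffice for every $\delta\ge0$ if time is unlimited. We show that, under the bipartite planted clique conjecture, estimators that run in polynomial time on samples from the model have sample complexity
$$k+\big(k\min\{k,\ln(1/\delta)\}\big)^{2/3},$$
up to a factor $k^{o(1)}$. Thus privacy creates a computational barrier in a problem that has none without it. The barrier appears at $\delta\approx e^{-\sqrt k}$ and reaches $k^{4/3}$ at $\delta=0$. For $\delta=0$ our algorithm takes polynomial time on every input, and we also determine the dependence on the accuracy and on $\epsilon$. The upper bounds are unconditional, and all results also hold for sparse mean estimation.

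## 1 Introduction

Many datasets have far more variables than records, and sparsity is the usual assumption that makes inference from them possible. For a sparse mean or covariance matrix, thresholding the empirical estimate is both accurate and fast.

When the records are sensitive, one also asks for differential privacy (DP) [1]. Wang and Xu [2] gave a private thresholding estimator for row-sparse covariance matrices, with samples in the unit ball. They asked for a treatment of general Gaussian data and, more broadly, which high dimensional problems can be solved both privately and efficiently.

For Gaussian data in dimension $p$, row sparsity alone still requires about $\sqrt p$ samples [3]. We therefore bound the total number $k$ of unknown entries, which restores a logarithmic dependence on $p$. An exponential-time search then needs $\tilde O(k)$ samples even for $\delta=0$, whereas the standard private thresholding bound is $\tilde O(k^{3/2})$. We show that the answer for efficient algorithms lies strictly between the two.

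Let $\alpha$ be the Frobenius error and let $L=\min\{k,\ln(1/\delta)\}$. Our results are as follows.

1. An $\epsilon$-DP algorithm with worst-case polynomial running time uses
$$\tilde O\left(\frac{k}{\alpha^2}+\frac{k}{\alpha\epsilon}+\frac{k^{4/3}}{\alpha^{4/3}\epsilon^{2/3}}\right)$$
samples (Theorems 1 and 2). The first two terms are necessary for any $\epsilon$-DP estimator.
2. For every $\delta\le 1/2$, an efficient $(\epsilon,\delta)$-DP algorithm uses $\tilde O\big(\frac{k}{\alpha^2\epsilon}+(\frac{kL}{\alpha^2\epsilon})^{2/3}\big)$ samples (Theorems 2–4).
3. Under the bipartite planted clique conjecture, the term $(\frac{kL}{\alpha^2\epsilon})^{2/3}$ is necessary for efficient estimators, up to $k^{o(1)}$, even at success probability $2/3$ (Theorem 5). In part of the parameter range, the ordinary planted clique conjecture is enough.

## 2 Related Work

The closest work is that of Georgiev and Hopkins [4] on sparse mean estimation. They observed that a private estimator with extremely small failure probability is robust to outliers. They deduced a computational tradeoff from the hardness of robust estimation [5], and gave a sum-of-squares algorithm with about $k^2$ samples.

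There are three main differences from our results. First, their barrier concerns very small failure probabilities, while ours applies at constant success probability. Second, they assume a planted clique conjecture with secret leakage, which we do not need. Third, we identify the exponent of $k$ for every $\delta$, and we cover covariance matrices.

Chen, Ding, Majid and McKelvie [6] give low-degree evidence for related tradeoffs in private Bayesian estimation. Cryptographic separations are known for specially constructed learning problems [7]. The recent preprint [8] develops polynomial-time pure-DP algorithms for structured problems. We do not use it, and make no claim about how its upper bounds compare with Theorem 2. For row-sparse matrices in spectral norm, [3, 9] determine the approximate-DP sample complexity in a broad range, up to factors polynomial in $\ln(1/\delta)$ and other logarithms.

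We borrow several tools.

- Algorithm 1 follows [10] in sampling from a log-concave density defined by a semidefinite robustness score. Its relaxation comes from robust sparse estimation [11].
- Algorithm 2 uses the restricted exponential mechanism [12], propose-test-release [13] and Maurey's sampling argument.
- The reduction uses Gaussianization and cloning [14, 15], and adapts the centered incidence matrices of Brennan and Bresler [5]. We apply a packing argument [16] to datasets that are close in Hamming distance but computationally indistinguishable from samples of well separated distributions.

## 3 Preliminaries

### 3.1 Differential Privacy

Datasets $D,D'$ are neighbors if they differ in one record.

**Definition 1** ([1])**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all neighbors and all events $E$. It is $\epsilon$-DP if this holds with $\delta=0$.

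If $D,D'$ differ in at most $t$ records, iterating the definition gives
$$\mathbb P(\mathcal A(D)\in E)\le e^{t\epsilon}\big(\mathbb P(\mathcal A(D')\in E)+\delta/\epsilon\big).\tag{1}$$
Adaptively chosen $(\epsilon,\delta)$-DP algorithms run on disjoint batches are jointly $(\epsilon,\delta)$-DP.

### 3.2 Private Sparse Covariance Estimation

Let $0<\alpha,\epsilon\le1$. We observe independent samples $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, where
$$\tfrac12I\preceq\Sigma\preceq2I\quad\text{and}\quad\Sigma-I\text{ has at most }k\text{ nonzero entries}.$$
The goal is $\|\hat\Sigma-\Sigma\|_F\le\alpha$. In the companion mean problem, $x_i\sim\mathcal N(\mu,I)$ with $\mu$ $k$-sparse and $\|\mu\|_\infty\le1$, and the goal is $\|\hat\mu-\mu\|_2\le\alpha$.

**Definition 2.** An estimator is *efficient* if, for every distribution in the model, with probability at least $2/3$ it stops within a fixed polynomial time and meets the goal.

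Privacy is always required on all inputs. We count real arithmetic operations and draws of uniform or Gaussian variables. The notation $\tilde O$ hides powers of $\ln(np)$, but no power of $\ln(1/\delta)$.

To treat both problems together, put $z=xx^T-I$, $\mu=\Sigma-I$ and $N=p^2$ in the first, and $z=x$ and $N=p$ in the second. View $z$ as a vector in $\mathbb R^N$. For an absolute constant $C_1\ge1$, the following hold.

- **(P1)** $\mu=\mathbb Ez$ is $k$-sparse and $\|\mu\|_\infty\le1$.
- **(P2)** $\mathbb P(|\langle z-\mu,v\rangle|>t)\le2e^{-t/C_1}$ for all unit vectors $v$.
- **(P3)** There is an explicit map $\Gamma$ into the positive semidefinite matrices with $\operatorname{Cov}(z)=\Gamma(\mu)$, and $\|\Gamma(c)-\Gamma(\mu)\|_2\le C_1(r+r^2)$ whenever $\|c-\mu\|_2\le r$.

For the mean problem take $\Gamma=I$. For the covariance problem, (P2) is the usual tail bound for Gaussian quadratic forms. For (P3), take the positive part of the form $V\mapsto2\operatorname{tr}[(\bar V(I+\bar c))^2]$, where the bars denote symmetrization. The form is within $8r+2r^2$ of $\Gamma(\mu)$, and taking its positive part at most doubles this distance.

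Throughout, $\ell=C_0\ln(2nN)$ for a sufficiently large constant $C_0$, and $\omega=\ell^3/\sqrt n$. We write $e_i=z_i-\mu$ and $\bar e=\frac1n\sum_ie_i$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$.

**Lemma 1.** If $n\ge k\ell^3$, then with probability at least $1-1/n$:

1. $\max_i\|e_i\|_\infty\le\ell$, $\ \|\bar e\|_\infty\le\ell/\sqrt n$, and $\|\frac1n\sum_ie_ie_i^T-\Gamma(\mu)\|_{\max}+\|\bar e\|_\infty^2\le\omega$.
2. The submatrix of $\frac1n\sum_ie_ie_i^T$ indexed by $\operatorname{supp}\mu$ has spectral norm at most $\ell/4$.
3. For all $2k$-sparse unit vectors $v$ and all $q\in[0,1]^n$,
$$\sum_iq_i\langle e_i,v\rangle^2\le2\ell^2\sum_iq_i+k^{3/2}\ell^3.$$

*Proof.* The first two bounds in part 1 follow from (P2), Bernstein's inequality and a union bound. For the third, truncate each coordinate at $\ell$ and apply Hoeffding's inequality to the products. Truncation changes their means by $O(e^{-\ell/(2C_1)})$.

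Part 2 is the matrix Chernoff bound [17] for the vectors $e_i\mathbf 1[\|e_i\|_\infty\le\ell]$ restricted to $\operatorname{supp}\mu$. Their squared norms are at most $k\ell^2$, and their second moment is at most $4C_1^2I$.

For part 3, let $F(v)=\sum_i(|\langle e_i,v\rangle|-\ell)_+$. By (P2),
$$\mathbb E\,e^{F(v)/(2C_1)}\le(1+2e^{-\ell/C_1})^n\le e.$$
So $F(v)\le4C_1k\ell$ except with probability $e^{1-2k\ell}$. Take an $n^{-2}$-net of the unit sphere on each support of size $2k$. These nets have at most $(3Nn^2)^{2k}\le e^{k\ell}$ points in total. By part 1, $F$ is $n\ell\sqrt{2k}$-Lipschitz on each support, so $F\le5C_1k\ell$ uniformly. Finally, $y=\langle e_i,v\rangle$ satisfies $|y|\le\ell\sqrt{2k}$, and hence $y^2\le2\ell^2+2\ell\sqrt{2k}\,(|y|-\ell)_+$. Multiply by $q_i$ and sum. ∎

We also recall the statistical benchmark. For $p\ge2k$, large $k$ and $\alpha$ below an absolute constant, the $\epsilon$-DP sample complexity with unlimited time is
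$$\tilde\Theta\left(\frac k{\alpha^2}+\frac k{\alpha\epsilon}\right).\tag{2}$$
The upper bound is private hypothesis selection [18] over a cover of size $e^{\tilde O(k)}$, since small total variation distances are comparable to our loss [19]. The lower bound is the private Fano inequality [20]. The term $k/\alpha^2$ is necessary even without privacy.

## 4 Method

Both algorithms use $O(\log n)$ disjoint batches. In this section $n$ is the size of one batch. All coordinates of the $z_i$ are first clipped to $[-2\ell,2\ell]$, which changes nothing on the event of Lemma 1.

### 4.1 A First Approach

The standard method selects and perturbs the $k$ largest empirical coordinates one at a time [21]. Each has sensitivity $O(\ell/n)$, so basic or advanced composition gives noise $\tilde O(\sqrt{kL}/(n\epsilon))$ per coordinate. Accuracy $\alpha/\sqrt k$ per coordinate then takes
$$\tilde O\left(\frac k{\alpha^2}+\frac{k\sqrt L}{\alpha\epsilon}\right)$$
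samples.

The factor $\sqrt L$ pays for outputs that are strongly aligned with a single record. A typical record has only a logarithmic projection on a given unit vector. To exploit this, we choose all coordinates together.

### 4.2 Thresholding via Log-concave Sampling

Suppose we have a $k$-sparse center $c$ with $\|\mu-c\|_2\le r$. Put
$$y_i=z_i-c,\qquad\Delta=\mu-c,\qquad\tau=\frac r{100\sqrt k},\qquad\zeta=(C_1+2)(r+r^2).$$
For $u\in\mathbb R^N$, let $S_D(u)$ be the least $t$ for which there are $w\in[0,1]^n$, $b\in\mathbb R^N$ and symmetric matrices $Y,E$ with
$$
\begin{gathered}
\sum_i(1-w_i)\le t,\qquad\begin{pmatrix}t&b^T\\ b&Y\end{pmatrix}\succeq0,\qquad\Big\|\frac1n\Big(\sum_iw_iy_i+b\Big)-u\Big\|_\infty\le\tau,\\
\frac1n\Big(\sum_iw_iy_iy_i^T+Y\Big)\preceq\Gamma(c)+\zeta I+E,\qquad\|E\|_{\max}\le\omega.
\end{gathered}\tag{3}
$$
Informally, $S_D(u)$ counts the records that must be replaced to move the mean near $u$ while keeping the second moment plausible. The coordinatewise tolerance $\tau$ absorbs small noise in all $N$ coordinates. For this reason a log-concave prior costs only $\tilde O(k)$ in the analysis.

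**Algorithm 1 (SDP-Thresholding).** Start with $c=0$ and $r=\sqrt k$. While $r>\alpha$, take a fresh batch $D$ and do the following.

1. Draw $u\in[-2r,2r]^N$ with density proportional to $\exp\big(-\frac\epsilon4S_D(u)-\frac\ell\tau\|u\|_1\big)$.
2. Divide the cube into equal cells of side between $\tau/2$ and $\tau$. Let $\tilde u$ be the center of the cell containing $u$.
3. Replace $c$ by $H_k(c+\tilde u)$, where $H_k$ keeps the $k$ entries of largest magnitude. Halve $r$.

Return $\hat\mu=c$.

For covariance estimation, return $I+\hat\mu$. Projecting it onto the positive semidefinite cone does not increase the Frobenius error.

**Theorem 1.** Algorithm 1 has an $\epsilon$-DP implementation that takes time $\operatorname{poly}(n,N,1/\alpha,1/\epsilon)$ on every input.

*Proof.* Suppose $y_1$ is replaced. Given a solution of (3), set the first weight to zero and add $(w_1,\,w_1y_1,\,w_1y_1y_1^T)$ to $(t,b,Y)$. This gives a solution for the new batch. Hence $|S_D-S_{D'}|\le1$, and the exact law of $\tilde u$ is $\epsilon/2$-DP, as an exponential mechanism [22].

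The constraints are jointly convex in all variables, including $u$, so $S_D$ is convex. Taking $w=0$, $b=nu$, $Y=bb^T/t$ and $E=0$ shows that $0\le S_D\le8nN$ on $[-4r,4r]^N$. The program may be restricted to polynomially bounded variables. It has a feasible point with inverse polynomial slack, obtained by taking $w$ small and $t$ large. Thus the ellipsoid method evaluates $S_D$ to exponential precision in polynomial time.

For a convex function $0\le F\le B$ on a cube, the density proportional to $e^{-F}$ can be sampled within total variation $\xi$ in time $\operatorname{poly}(N,B,\ln(1/\xi))$ [23]. Here $B$ is polynomial, so every cell has probability at least $e^{-\operatorname{poly}(n,N)}$. Choose $\xi$ small enough that all cell probabilities are correct within a factor $e^{\pm\epsilon/4}$. Each round is then $\epsilon$-DP, and the batches are disjoint. ∎

The next lemma shows that a point with small score is accurate in every sparse direction. Its last term is the source of the exponent $4/3$.

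**Lemma 2.** Assume $\|\Delta\|_2\le r$, the event of Lemma 1, and $\ell/\sqrt n\le\tau/2$.

1. If $\|u-\Delta\|_\infty\le\tau/2$, then $S_D(u)=0$.
2. If $S_D(u)\le\eta n$ with $\eta\le1$, then every $2k$-sparse unit vector $v$ satisfies
$$|\langle\tilde u-\Delta,v\rangle|\le\frac r{20}+O\Big(\sqrt{\eta(r+r^2)+\eta^2\ell^2+\eta k\omega}\Big).$$

*Proof.* Let $\bar y=\Delta+\bar e$ and
$$M=\frac1n\sum_iy_iy_i^T=\frac1n\sum_ie_ie_i^T-\bar e\bar e^T+\bar y\bar y^T.$$
We have $0\preceq\bar y\bar y^T\preceq2\bar e\bar e^T+2r^2I$. So Lemma 1 and (P3) give matrices $E_1,E_2$ with entries at most $\omega$ in absolute value such that
$$\Gamma(c)-\zeta I+E_1\preceq M\preceq\Gamma(c)+\zeta I+E_2.\tag{4}$$
Part 1 follows by taking $w=\mathbf1$ and $(t,b,Y)=0$.

For part 2, take a solution of (3) with $t\le\eta n$, and put $R=\frac1n\sum_i(1-w_i)\langle y_i,v\rangle^2$. By Lemma 1 and $n\ge k$,
$$R\le2\eta r^2+4\eta\ell^2+2k\omega.$$
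Since $\|v\|_1^2\le2k$, comparing (3) with the lower bound in (4) gives
$$\tfrac1n\,v^TYv\le2\zeta+4k\omega+R.$$
Let $m=\frac1n(\sum_iw_iy_i+b)$. The block constraint implies $\langle b,v\rangle^2\le t\,v^TYv$. Together with Cauchy–Schwarz, this yields
$$|\langle m-\bar y,v\rangle|\le\frac{|\langle b,v\rangle|}n+\frac1n\sum_i(1-w_i)|\langle y_i,v\rangle|\le\sqrt{\eta(2\zeta+4k\omega+R)}+\sqrt{\eta R}.$$
Finally, $\|\tilde u-m\|_\infty+\|\bar y-\Delta\|_\infty\le3\tau$, which contributes at most $3\tau\sqrt{2k}\le r/20$. ∎

**Theorem 2.** If
$$n\ge\ell^6\left(\frac k{\alpha^2}+\frac k{\alpha\epsilon}+\Big(\frac{k^2}{\alpha^2\epsilon}\Big)^{2/3}\right),$$
then Algorithm 1 satisfies $\|\hat\mu-\mu\|_2\le\alpha$ with probability at least $0.9$.

*Proof.* We show that each round preserves $\|\mu-c\|_2\le r$, which holds initially by (P1). Work on the event of Lemma 1. The bound on $n$ gives $\ell/\sqrt n\le\tau/2$.

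Let $\pi$ be the product Laplace distribution with scale $\tau/\ell$. Since $\Delta$ is $2k$-sparse, $\|\Delta\|_1\le\sqrt{2k}\,r$. Therefore
$$\pi(\|u-\Delta\|_\infty\le\tau/2)\ge e^{-\ell\|\Delta\|_1/\tau}(1-Ne^{-\ell/2})\ge\tfrac12e^{-142k\ell}.$$
The score vanishes on this set. Hence $S_D(u)\le600k\ell/\epsilon$ except with probability $2e^{-8k\ell}$.

Apply Lemma 2 with $\eta=600k\ell/(\epsilon n)$. The assumption on $n$ gives
$$\eta\le600\alpha/\ell^5\qquad\text{and}\qquad\eta k\omega\le600\alpha^2/\ell^5.$$
As $r>\alpha$, we obtain $|\langle\tilde u-\Delta,v\rangle|\le r/4$ for every $2k$-sparse unit vector $v$.

Let $x=c+\tilde u$, and let $J$ be the union of the supports of $H_k(x)$ and $\mu$. The vector $H_k(x)$ is a best $k$-sparse approximation of $x_J$. Thus $\|H_k(x)-\mu\|_2\le2\|x_J-\mu\|_2\le r/2$.

Approximate sampling multiplies the failure probability by at most $e^{\epsilon/4}$. A union bound over the rounds completes the proof. ∎

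### 4.3 Extension to Approximate Differential Privacy

Algorithm 1 has to control the effect of about $k/\epsilon$ records. We now show that for $0<\delta\le1/2$ it is enough to control about $\ln(1/\delta)/\epsilon$ records. Assume
$$n\ge\ell^6\left(\frac k{\alpha^2\epsilon}+\Big(\frac{k\ln(1/\delta)}{\alpha^2\epsilon}\Big)^{2/3}\right).\tag{5}$$

In this subsection $r\in(\alpha/\sqrt k,1]$ is a bound on $\|\mu-c\|_\infty$. As before, $y_i=z_i-c$, $\Delta=\mu-c$ and $M=\frac1n\sum_iy_iy_i^T$. Set
$$\epsilon_0=\frac\epsilon5,\qquad\delta_0=\frac\delta3,\qquad h=\Big\lceil\frac{\ln(1/\delta_0)}{\epsilon_0}\Big\rceil,$$
$$\beta=\frac{12\ell}{nr},\qquad B=\ell^3\sqrt k+2kr,\qquad\lambda=\ell+2kr^2.$$
Substituting (5) gives
$$\beta B+\beta^2n\lambda\le\epsilon_0/2,\qquad129\,\beta^2hn\omega\le1.\tag{6}$$

For $\theta\in\{0,\pm1\}^N$, let $t_D(\theta)$ count the records with $|\langle y_i,\theta\rangle|>B$. Define
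$$W_D(\theta)=\exp\Big(-4\ell\|\theta\|_1+\sum_i\psi(\langle y_i,\theta\rangle)\Big),\qquad\psi(y)=\begin{cases}\beta y,&|y|\le B,\\-\epsilon_0,&|y|>B.\end{cases}$$
We regard $W_D$ as a measure. Let $Q_D$ be its normalized restriction to $\{t_D\le40h\}$, a set that always contains $0$. Define the *margin* $m(D)$ as the largest $j\in\{0,\dots,3h\}$ with
$$W_D(|t_D-40h|\le j)\le\delta_0e^{-4\epsilon_0j}\,W_D(t_D\le40h-j),\tag{7}$$
or as $-1$ if there is no such $j$.

**Algorithm 2 (Joint Thresholding).** Start with $c=0$ and $r=1$. While $r>\alpha/\sqrt k$, take a fresh batch $D$ and do the following.

1. Draw $G\in\{0,\dots,2h\}$ with probability proportional to $e^{-\epsilon_0|G-h|}$.
2. If $m(D)>G$, draw $\theta\sim Q_D$. Otherwise set $\theta=0$.
3. Replace $c$ by $c+\frac r2\theta$. Halve $r$.

Return $\hat\mu=c$.

We always have $\|c\|_\infty\le1$, and hence $\|y_i\|_\infty\le3\ell$.

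**Theorem 3.** Algorithm 2 is $(\epsilon,\delta)$-DP.

*Proof.* For neighbors, $|t_D-t_{D'}|\le1$ and $W_D\le e^{2\epsilon_0}W_{D'}$. So (7) for $D$ and $j\ge1$ implies (7) for $D'$ and $j-1$. Thus the margin has sensitivity one. Each endpoint of $G$ has probability at most $\delta_0$, so the test $m(D)>G$ is $(\epsilon_0,\delta_0)$-DP.

If either margin is $-1$, both tests fail surely. Otherwise (7) gives $Q_D(t_D=40h)\le\delta_0$, and likewise for $D'$. The normalizing constants then satisfy
$$W_D(t_D\le40h)\ge W_D(t_{D'}<40h)\ge e^{-2\epsilon_0}(1-\delta_0)\,W_{D'}(t_{D'}\le40h).$$
Hence $(1-\delta_0)Q_D(\theta)\le e^{4\epsilon_0}Q_{D'}(\theta)$ whenever $t_D(\theta)<40h$. It follows that $Q_D(E)\le e^{4\epsilon_0}Q_{D'}(E)+2\delta_0$ for every event $E$. By composition, each round is $(5\epsilon_0,3\delta_0)$-DP. ∎

Step 2 can always be performed by enumeration. On typical data we can perform it exactly in polynomial time. Put $f=\beta\sum_iy_i$ and define the product distribution
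$$P(\theta)=Z^{-1}\exp(-4\ell\|\theta\|_1+\langle f,\theta\rangle).$$
Let $U=\{j:|f_j|>\ell\}$. Let $\bar\theta$ equal $\mathbb E_P\theta$ on $U$ and zero elsewhere. We call the batch *certified* if:

- **(C1)** $|U|\le k$ and $M_{UU}\preceq\lambda I$;
- **(C2)** $M\preceq\lambda I+E$ for some $E$ with $\|E\|_{\max}\le3\omega$;
- **(C3)** $|\langle y_i,\bar\theta\rangle|\le B/2$ for every $i$.

We will dominate $Q_D$ by a mixture of product distributions. Let $\rho=\beta\sqrt k$, which is at most $1$ by (6). For $J\subseteq[n]$ put
$$g_J=-\frac\beta\rho\sum_{i\in J}(y_i)_U,\qquad P_J(\theta)\propto P(\theta)\exp\big(\langle g_J,\theta-\bar\theta\rangle+2\|\theta_{U^c}\|_1\big).$$
Let $\sigma$ be the law of a set $J$ that contains each index independently with probability $e^{-\ell}$.

**Lemma 3.** For a certified batch, $W_D(t_D=0)\ge Z/2$. Moreover, there is a polynomial-time map $\theta\mapsto J(\theta)$ such that $q(\theta)=\sigma(J(\theta))P_{J(\theta)}(\theta)$ satisfies
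$$W_D(\theta)\le4Z\,e^{-\epsilon_0t_D(\theta)/2}\,q(\theta)\qquad\text{whenever }t_D(\theta)\le43h.\tag{8}$$

*Proof.* Under $P$, we have $\theta_{U^c}=0$ except with probability $2Ne^{-3\ell}$. By Hoeffding's inequality, $|\langle y_i,\theta_U-\bar\theta\rangle|\le B/2$ for all $i$, except with probability $2ne^{-\ell^4/72}$. With (C3), this gives $P(t_D=0)\ge1/2$. On that event $W_D=ZP$, which proves the first claim.

Now fix $\theta$ with $t=t_D(\theta)\le43h$. Let $I$ be the set of records counted by $t$. Put $s=\sum_{i\in I}y_i$ and $o=\|\theta_{U^c}\|_1$. Then
$$W_D(\theta)=ZP(\theta)\exp(-\beta\langle s,\theta\rangle-\epsilon_0t).\tag{9}$$
We split $\theta=\bar\theta+\theta_{U^c}+(\theta_U-\bar\theta)$ and bound the three contributions.

*First part.* By (C3), $-\beta\langle s,\bar\theta\rangle\le\beta Bt/2$.

*Second part.* By Cauchy–Schwarz, (C2) and (6),
$$-\beta\langle s,\theta_{U^c}\rangle\le\beta\sqrt{tn(\lambda o+3\omega o^2)}\le\tfrac12\beta^2n\lambda t+\tfrac o2+o\beta\sqrt{3tn\omega}\le\tfrac12\beta^2n\lambda t+2o.$$

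*Third part.* Define
$$\Phi(J)=\langle g_J,\theta-\bar\theta\rangle-\tfrac12\|g_J\|_2^2-\ell|J|.$$
Let $J$ contain each element of $I$ independently with probability $\rho$. Then $\mathbb Eg_J=-\beta s_U$. By (C1) and Cauchy–Schwarz, $\|s_U\|_2^2\le tn\lambda$, so
$$\mathbb E\|g_J\|_2^2\le\beta^2tn\lambda+9\beta^2tk\ell^2/\rho.$$
Since $\rho=\beta\sqrt k$ and $B\ge\ell^3\sqrt k$, it follows that
$$\mathbb E\Phi(J)\ge-\beta\langle s,\theta_U-\bar\theta\rangle-\tfrac t2(\beta^2n\lambda+\beta B).$$
The function $\Phi$ is quadratic in the indicators of $J$. So the method of conditional expectations finds, deterministically and in polynomial time, a set $J(\theta)$ with $\Phi(J(\theta))\ge\mathbb E\Phi(J)$.

Adding the three bounds and using (6),
$$-\beta\langle s,\theta\rangle\le\Phi(J(\theta))+2o+\epsilon_0t/2.\tag{10}$$
By Hoeffding's lemma, the normalizing constant of $P_J$ is at most
$$e^{\|g_J\|_2^2/2}(1+2e^{2-3\ell})^N\le2e^{\|g_J\|_2^2/2}.$$
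Also $\sigma(J)\ge\frac12e^{-\ell|J|}$. Thus $q(\theta)\ge\frac14P(\theta)e^{\Phi(J(\theta))+2o}$. Combining this with (9) and (10) gives (8). ∎

**Theorem 4.** Under (5), Algorithm 2 has an implementation that, with probability at least $0.9$, stops in polynomial time and returns $\hat\mu$ with
$$\operatorname{supp}\hat\mu\subseteq\operatorname{supp}\mu,\qquad\|\hat\mu-\mu\|_\infty\le\alpha/\sqrt k.$$
In particular, $\|\hat\mu-\mu\|_2\le\alpha$.

*Proof.* Assume inductively that $\Delta$ is supported on $\operatorname{supp}\mu$ and $\|\Delta\|_\infty\le r$.

*Certification.* On the event of Lemma 1,
$$\|f-12\ell\Delta/r\|_\infty\le\ell,\tag{11}$$
so $U\subseteq\operatorname{supp}\mu$. Also $M\preceq\frac2n\sum_ie_ie_i^T+2kr^2I$. This gives (C1) and (C2), with enough slack for the ellipsoid method to find $E$.

For (C3), note that $\mathbb E_P\theta_j=\chi(f_j)$ for a function $\chi$ with $|\chi|\le1$. Its derivative is a variance, so $0\le\chi'\le1$. Using the unclipped data, define $\theta^{(i)}_j=\chi(f_j-\beta y_{ij})$ on $\operatorname{supp}\mu$, and zero elsewhere. This vector is independent of $y_i$. By (P2), except with probability $1/n$,
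$$|\langle y_i,\theta^{(i)}\rangle|\le kr+\ell\sqrt k\qquad\text{for all }i.$$
Moreover, $\|\bar\theta-\theta^{(i)}\|_1\le k(3\ell\beta+2e^{-3\ell})$. As $\beta\sqrt k\le1$, we obtain $|\langle y_i,\bar\theta\rangle|\le kr+11\ell^2\sqrt k\le B/2$.

*Running time.* We have $\sum_\theta q(\theta)\le1$. So for a certified batch, Lemma 3 gives
$$W_D(37h\le t_D\le43h)\le4Ze^{-18\epsilon_0h}\le\delta_0e^{-12\epsilon_0h}Z/2.$$
Thus $m(D)=3h$, and the test passes surely.

To sample from $Q_D$, draw $J\sim\sigma$ and then $\theta\sim P_J$. If $t_D(\theta)\le40h$ and $J=J(\theta)$, accept with probability $W_D(\theta)/(4Zq(\theta))$. Repeat until acceptance. By Lemma 3 the output has law exactly $Q_D$, and each trial succeeds with probability at least $1/8$. If no certificate is found, use enumeration. This choice affects only the running time.

*Accuracy.* Call $\theta$ *correct* if $\theta_j\in\{0,\operatorname{sign}\Delta_j\}$ for all $j$, and $\theta_j\ne0$ whenever $|\Delta_j|>r/2$. A correct $\theta$ preserves the induction hypothesis with $r/2$ in place of $r$.

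By (11), under $P_\emptyset$ a forbidden nonzero value has weight at most $e^{2-3\ell}$ relative to zero. If $|\Delta_j|>r/2$, then $|f_j|\ge5\ell$, and zero has weight at most $e^{-\ell}$ relative to the right sign. Lemma 3 gives $Q_D\le8q$, so
$$Q_D(\text{incorrect})\le8\big(\sigma(J\ne\emptyset)+P_\emptyset(\text{incorrect})\big)\le8(n+3N)e^{-\ell}.$$
A union bound over the rounds completes the proof. ∎

Theorem 4 also controls the operator norms studied in [2]. If $\Sigma$ has at most $s$ nonzero off-diagonal entries per column, then every absolute row and column sum of the error is at most $(s+1)\alpha/\sqrt k$. By Riesz–Thorin interpolation, so is its $\ell_w$ operator norm for every $1\le w\le\infty$.

## 5 Computational Lower Bound

We use the following standard assumptions. The second is the problem BPC in [5, Conjecture 3].

**Conjecture 1.** Fix $\gamma_0>0$. In each problem below, no randomized test of polynomial size has advantage bounded away from zero along an infinite sequence of sizes.

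- **(PC)** Distinguish $G(n,1/2)$ from the same graph with a uniformly placed clique of size $\kappa\le n^{1/2-\gamma_0}$.
- **(BPC)** For polynomially related $n$ and $d$, distinguish a uniform matrix in $\{0,1\}^{n\times d}$ from one with a uniformly placed all-ones $\kappa\times\kappa'$ submatrix, where $\kappa\le n^{1/2-\gamma_0}$ and $\kappa'\le d^{1/2-\gamma_0}$.

The reduction builds data in which a few records cancel the signal on a hidden set of coordinates. An efficient estimator cannot notice this, so it reports only the remaining coordinates. But those few records determine which of exponentially many sets is cancelled, and a private estimator cannot reveal that much about them.

**Theorem 5.** Fix $\gamma\in(0,1/2)$. Let $k\to\infty$, with $p,1/\alpha,1/\epsilon\le k^{O(1)}$, $p\ge k^{2+\gamma}$ and $0\le\delta\le\epsilon^2/100$. Suppose the total sample size $n$ satisfies
$$n\ge\frac k{\alpha^2}\qquad\text{and}\qquad n^{3/2+\gamma}\le\frac{kL}{\alpha^2\epsilon}.\tag{12}$$
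Under (BPC), neither the covariance problem nor the mean problem has an efficient $(\epsilon,\delta)$-DP estimator. If also $k^{2+\gamma}\le n\le p/2$, the same conclusion holds under (PC).

*Proof.* Let $\mathcal A$ be such an estimator for the covariance problem. Set
$$k'=\lfloor k/3\rfloor,\qquad a=\frac{10\alpha}{\sqrt{k'}},\qquad\nu=\frac1\ell,$$
$$\kappa=\lfloor n^{1/2-\gamma/8}\rfloor,\qquad t=\frac L{20\epsilon},\qquad m=\Big\lfloor\frac t{\kappa+1}\Big\rfloor.$$
By (12), $t\ge n^{1/2+\gamma}/20$. Hence $m\ge t/(4\kappa)\ge1$ for large $k$.

**Step 1: A Gaussian instance.** We first produce an $n\times d$ matrix with columns $G_j$, whose law is within $o(1)$ in total variation of the following.

- In the null case, all entries are independent $\mathcal N(0,1)$.
- In the planted case, there are a set $K\subseteq[n]$ with $|K|\le\kappa+1$ and a uniformly random set $T\subseteq[d]$ of fixed size at least $k'$. Each column $j\in T$ is shifted by $\nu\mathbf1_{K_j}$, where $K_j\subseteq K$ and $|K_j|=\kappa$.

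Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $\mathcal N(\nu,1)$ conditioned to be at most $1/(2\nu)$. Then $\varphi_1\le2\varphi$, so $\varphi_0=2\varphi-\varphi_1$ is a density. Replace each input bit $b$ by a draw from $\varphi_b$, obtained by rejection sampling. A fair bit becomes $\mathcal N(0,1)$. A planted bit becomes $\mathcal N(\nu,1)$ up to total variation $e^{-\Omega(\ell^2)}$.

For (BPC), apply this with $d=\lfloor p/2\rfloor$ and $\kappa'=k'$.

For (PC), use $d=n$ and a clique $K$ of size $\kappa+1$, which is at least $k'$ because $n\ge k^{2+\gamma}$. Convert each edge indicator into a variable $g$ as above, with shift $\sqrt2\nu$. Using a fresh $g'\sim\mathcal N(0,1)$, put $(g+g')/\sqrt2$ and $(g-g')/\sqrt2$ in the two corresponding matrix positions. Fill the diagonal with fresh normals. The column of a clique vertex $j$ is then shifted on $K\setminus\{j\}$. Finally, permute the columns at random.

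In both cases $|T|k'/d\to0$.

**Step 2: Spreading the signal.** Let $H$ be the sum of $m$ independent uniformly random cyclic shift matrices of order $n$. The circulant matrix $\frac mn\mathbf1\mathbf1^T-H$ has one zero eigenvalue. Each of its other eigenvalues is a sum of $m$ independent mean-zero complex numbers of modulus one. By Hoeffding's inequality, its norm is at most $\ell\sqrt m$ with probability $1-o(1)$. Define
$$A=\frac{an}{\nu m\kappa}\Big(\frac mn\mathbf1\mathbf1^T-H\Big).$$
Then (12) gives
$$\|A\|_2^2\le\frac{a^2n^2\ell^4}{m\kappa^2}=O\Big(\frac{\alpha^2\epsilon\,n^2\ell^4}{kL\kappa}\Big)=O(\ell^4n^{-7\gamma/8})\le\ell^{-2}.$$
Let $R$ be the support of $H\mathbf1_K$. We have $|R|\le m(\kappa+1)\le t$, and
$$(\nu A\mathbf1_{K_j})_i=a\qquad\text{for all }j\in T\text{ and }i\notin R.\tag{13}$$

**Step 3: The test.** Choose a uniformly random $V\subseteq[d]$ of size $k'$. For each $j$, draw independent $\xi_j,g_j\sim\mathcal N(0,I_n)$, and put $A_j=\operatorname{diag}(\xi_j)A$. With probability $1-o(1)$, all $\|A_j\|_2\le1$. If this fails, answer arbitrarily. Otherwise set
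$$\xi'_j=A_jG_j+(I-A_jA_j^T)^{1/2}g_j+a\,\mathbf1[j\in V]\,\xi_j.$$
The $i$-th record of the dataset $D$ consists of the pairs $(\xi_{ij},\xi'_{ij})$ for $j\in[d]$, padded to dimension $p$ with independent normals.

Let $\Sigma_V$ be the block diagonal matrix with block $\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix}$ at each $j\in V$, and equal to the identity elsewhere. It belongs to our model. Answer "null" exactly when $\mathcal A(D)$ stops within its time bound and its output lies in
$$E_V=\{\hat\Sigma:\|\hat\Sigma-\Sigma_V\|_F\le\alpha\}.$$

**Step 4: The null case.** Here $A_jG_j+(I-A_jA_j^T)^{1/2}g_j$ is standard normal, conditionally on $A$, $V$ and all $\xi_j$. So, up to total variation $o(1)$, the records are independent samples from $\mathcal N(0,\Sigma_V)$. The test answers "null" with probability at least $2/3-o(1)$.

**Step 5: The planted case.** At a cost of $o(1)$, assume $T\cap V=\emptyset$. Up to total variation $o(1)$, the data have the form
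$$\xi'_{ij}=a_{ij}\xi_{ij}+\tilde g_{ij}.$$
Here all $\xi_{ij},\tilde g_{ij}$ are independent standard normals, independent of the coefficients and of $T,V$. The coefficient $a_{ij}$ equals $a$ for $j\in V$, equals $(\nu A\mathbf1_{K_j})_i$ for $j\in T$, and is zero otherwise.

Put $S=T\cup V$. Let $D_0$ be the dataset built from the same normal variables with coefficients $a\mathbf1[j\in S]$. By (13), $D$ and $D_0$ differ only in the records indexed by $R$. Conditionally on $S$ and $D_0$, the set $V$ is a uniform $k'$-subset of $S$, and $|S|\ge2k'$.

If one matrix lies in both $E_V$ and $E_{V'}$, then $a^2|V\triangle V'|\le4\alpha^2$, which gives $|V\cap V'|\ge0.98k'$. For fixed $V'$, the size of this intersection is hypergeometric with mean at most $k'/2$. Hoeffding's inequality therefore yields
$$\mathbb P(\mathcal A(D_0)\in E_V)\le e^{-2(0.48)^2k'}\le e^{-k/10}.$$
Apply (1) to each realization of $(D,D_0,V)$ and average. This gives
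$$\mathbb P(\mathcal A(D)\in E_V)\le e^{L/20}\big(e^{-k/10}+\delta/\epsilon\big)\le e^{-k/20}+\sqrt\delta/\epsilon\le0.1+o(1).$$
The time limit can only lower the probability of answering "null". So the test has advantage at least $1/2$ for large $k$, contradicting Conjecture 1.

For the mean problem, replace every $\xi_j$ by $\mathbf1$, keep only the coordinates $\xi'_{ij}$, and replace $\Sigma_V$ by $a\mathbf1_V$. All estimates are unchanged. ∎

The hard matrices have at most one nonzero off-diagonal entry per column. The proof also applies to the goal of error $\alpha/\sqrt k$ in any $\ell_w$ operator norm. Such a guarantee bounds every entry of the error, so it determines $V$ exactly.

**Corollary 1.** Assume (BPC), and let $k,p,\alpha,\epsilon,\delta$ be as in Theorem 5, with $\alpha$ below an absolute constant. Up to a factor $k^{o(1)}$, the sample complexity of efficient private estimation in either problem is

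1. $\displaystyle\frac k{\alpha^2}+\frac k{\alpha\epsilon}+\frac{k^{4/3}}{\alpha^{4/3}\epsilon^{2/3}}$ when $\delta=0$;
2. $k+(kL)^{2/3}$ when $\alpha$ and $\epsilon$ are constants.

*Proof.* The upper bounds follow from Theorem 2 when $\delta\le e^{-k}$, and from Theorem 4 otherwise.

Suppose an efficient estimator uses $n$ samples, fewer than the stated number by a fixed power of $k$. By (2) and its non-private part, the statistical terms are $O(n)$. So the last term exceeds $n$ by a fixed power of $k$. Add unused samples until $n\ge k/\alpha^2$, which changes $n$ by at most a constant factor. Then (12) holds for a sufficiently small fixed $\gamma$, contradicting Theorem 5. ∎

For example, take $\delta=0$, $\alpha=\epsilon=k^{-1/2}$ and $p=k^3$. With unlimited time, $\tilde\Theta(k^2)$ samples are necessary and sufficient. In polynomial time the answer is $k^{7/3\pm o(1)}$, assuming only the ordinary planted clique conjecture.

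## 6 Conclusion and Discussion

Under the bipartite planted clique conjecture, we have determined the efficient sample complexity of private sparse covariance and mean estimation. The result covers all accuracy and privacy levels when $\delta=0$, and the range $0\le\delta\le\epsilon^2/100$ when $\alpha$ and $\epsilon$ are constant. In the latter case privacy costs only logarithmic factors until $\ln(1/\delta)$ reaches $\sqrt k$. Beyond that point it costs a polynomial factor, up to $k^{1/3}$, and this cost is entirely computational.

Three questions remain open. First, Algorithm 2 has a private output on every input, but it is fast only on typical inputs, so its running time must not be released. A worst-case polynomial-time version would be preferable. Second, for $\delta>0$ and small $\alpha$, we have not shown that the term $k/(\alpha^2\epsilon)$ can be lowered to the statistical rate (2). Third, our reduction needs $p\ge k^{2+\gamma}$. It does not decide whether a similar barrier holds for the full row-sparse class of [2], where the number of unknown entries is at least $p$.
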